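\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Efficient Dimension-Free Long-Term Memory\\ in Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A comparator that switches $k$ times among only $m$ points should be cheaper to track than one that never returns. Assos, Brahmbhatt and Hazan showed that, assuming hypergraphic planted clique is hard, efficient online convex optimization cannot collect all of this saving. They asked which curvature assumptions allow it to collect any.

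We give a deterministic polynomial-time algorithm that exploits recurrence for arbitrary Lipschitz exp-concave losses on a bounded domain, with regret independent of the dimension. If the losses are also $1/\kappa$-strongly convex, its regret is $\tO(m\kappa+k\kappa^{2/3})$, improving on $\tO(k\kappa)$. Without strong convexity, its regret is
\[
\tO\big(\sqrt{mT}+\min\{k^{3/5}T^{2/5},\ k^{2/3}(mT)^{1/3}\}\big),
\]
improving on $O(\sqrt{kT})$. In particular, it attains the minimax rate for up to $(mT)^{1/4}$ switches.

Under the hypergraphic planted-clique conjecture, the exponent $2/3$ cannot be lowered below $1/2$. The exponents $2/3$ and $2/5$ are optimal under a planted regression conjecture, which we introduce and prove for low-degree polynomials.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks a point $x_t$ of a convex set $\K\subseteq\R^d$ on each of $T$ rounds, and then pays $f_t(x_t)$ for a loss chosen by an adversary. Measured against a path $u_{1:T}$, its regret is
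\[
\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).
\]
Environments that change also tend to come back. This suggests competing with paths that switch $k$ times but visit only $m\ll k$ distinct points. For finitely many experts, Bousquet and Warmuth (2002) track such paths efficiently, paying the cost of finding a good expert only $m$ times.

On a continuous domain the same saving is available in exponential time. The standard efficient algorithms, however, learn afresh on each of the $k+1$ segments. For Lipschitz exp-concave losses on a bounded domain, relearning gives regret $\tO(kd)$. In high dimension it gives $O(\sqrt{kT})$, or $\tO(k\kappa)$ if the losses are $1/\kappa$-strongly convex. These last two are the relevant bounds for kernel and ridge-regularized regression.

Assos, Brahmbhatt and Hazan (2026) proved that efficiency has a price. Under the hypergraphic planted-clique (HPC) conjecture, a polynomial-time learner pays almost $\sqrt d$ per switch, even for $m=2$. They gave no algorithm that benefits from recurrence, and they asked which curvature assumptions would permit one, singling out strongly convex losses. This is the question we take up:
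\begin{center}\itshape
Against adversarial losses, can an efficient learner remember more cheaply than it relearns?
\end{center}

\subsection{Overview of Our Results}

The answer is yes, by a polynomial factor, in both dimension-free regimes. No stochastic assumption is needed.

\paragraph{Efficient upper bounds.}
One deterministic algorithm, which is not told $m$, $k$ or $\kappa$, has two guarantees. For strongly convex losses it lowers the cost of a switch from $\kappa$ to $\kappa^{2/3}$ (Theorem~\ref{thm:strong}). For general exp-concave losses it lowers that cost from $(T/k)^{1/2}$ to the smaller of $(T/k)^{2/5}$ and $(mT/k)^{1/3}$ (Theorem~\ref{thm:free}). The remaining terms, $m\kappa$ and $\sqrt{mT}$, are unavoidable even with unbounded time (Proposition~\ref{prop:info}). The two bounds are therefore minimax optimal, up to logarithms, for $k\le m\kappa^{1/3}$ and $k\le(mT)^{1/4}$ respectively.

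\paragraph{Computational lower bounds.}
Strongly convex losses have a computational gap of their own, which is invisible when $\kappa$ is treated as a constant. Under HPC, a switch costs almost $\kappa^{1/2}$ (Theorem~\ref{thm:hpc}); this is a short deduction from the construction of Assos et al. Under a planted batch regression (PBR) conjecture, our exponents $2/3$ and $2/5$ are optimal (Theorem~\ref{thm:pbr}). PBR is a new assumption. We give unconditional evidence for it (Proposition~\ref{prop:evidence}), but we do not derive it from HPC.

\begin{table}[htb]
\centering\small
\caption{Dimension-free regret for Lipschitz exp-concave losses, omitting logarithms. The lower bounds hold up to arbitrarily small losses in the exponents, and the last one uses $m\approx\sqrt k$.}
\begin{tabular}{@{}lcccc@{}}
\toprule
Strong convexity & Unbounded time & Relearning & This paper & Hardness\\
\midrule
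$1/\kappa$ & $m\kappa+k$ & $k\kappa$ & $m\kappa+k\kappa^{2/3}$ & $k\kappa^{1/2}$ (HPC), $k\kappa^{2/3}$ (PBR)\\
None & $\sqrt{mT}+k$ & $\sqrt{kT}$ & $\sqrt{mT}+k^{3/5}T^{2/5}$ & $k^{3/5}T^{2/5}$ (PBR)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{From Unions of Intervals to Pairs of Intervals}

Suppose the comparator sits at one point during $n$ intervals of length $L$, and let $y_I$ be the sum of the gradients on interval $I$. The regret there is governed by $\|\sum_I y_I\|$. There are exponentially many unions of intervals, but the square of this norm is a sum over \emph{pairs} of intervals, and there are few pairs.

A learner can force its own gradients to pass polynomially many linear tests that a martingale would pass. In particular, it can keep $\ip{y_I}{y_J}$ below roughly $(y_J^\top H_Iy_J)^{1/2}$, where $H_I$ is the sum of the outer products of the gradients on $I$. This is useless when $H_I$ has large eigenvalues. But at most $s$ eigenvalues exceed $L/s$, and exp-concavity lets $s$ directions be relearned at cost $\tO(s)$.

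We remove those directions with an online filter and apply the pairwise tests to what is left. The filtered sums then have inner products at most $\tO(L/\sqrt s)$. With strong convexity, a switch costs about $s+\kappa/\sqrt s$, which is smallest at $s\approx\kappa^{2/3}$. The algorithm never decides which segments belong together.

\subsection{Overview of the Hardness Reduction}

The analysis suggests what a hard instance must look like: each segment should have about $\kappa^{2/3}$ directions of large curvature, and these should conceal a recurring direction of small curvature. We use batches of almost $d$ regression samples. In a few hidden batches, the covariates are nearly orthogonal to a common vector, and their small component along it predicts the label. The resulting losses have $\kappa\approx d^{3/2}$. A learner with low regret must gain over the origin on some hidden batch, which almost never happens when the labels are random.

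\section{Related Work}

\paragraph{Long-term memory.}
The benchmark is due to Bousquet and Warmuth (2002). Zheng et al.\ (2019) treat experts with general bounded losses, and Herbster, Pasteris and Tse (2020) treat classification with kernels. In the worst case, the bounds in these two papers are of order at least $\sqrt{kT}$. The closest work is Assos et al.\ (2026), from whom we take the setting and the idea of using the learner's gain over the origin as a test.

\paragraph{Switching regret.}
The relearning bounds come from the static rates of Zinkevich (2003) and Hazan, Agarwal and Kale (2007), combined with the reductions of Hazan and Seshadhri (2009) and Pasteris et al.\ (2024). They do not improve when $m$ is small.

\paragraph{Sources of the techniques.}
Forcing tests to pass is defensive forecasting (Vovk, Takemura and Shafer, 2005). Our version combines the conic lifting of Abernethy, Bartlett and Hazan (2011), a constraint reduction in the style of Cutkosky and Orabona (2018), and the Prod update of Cesa-Bianchi, Mansour and Stoltz (2007). One test uses matrix exponential weights (Tsuda, R\"atsch and Warmuth, 2005). Luo et al.\ (2016) treat the top of the spectrum separately in static regret. Kong et al.\ (2020) compare batches through inner products to cluster stochastic regression tasks. The balance between $s$ and $\kappa/\sqrt s$ parallels the exponent $2/3$ in closeness testing (Diakonikolas and Kane, 2016).

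\paragraph{Average-case hardness.}
PBR is a batch version of the hidden-direction regression instances of Diakonikolas, Kong and Stewart (2019) and Adil et al.\ (2026). Our evidence uses the low-degree method (Kunisky, Wein and Bandeira, 2019). That method is only a heuristic: Mao (2026) refutes a general form of it, and Jia and Vijayaraghavan (2026) show that it fails for a subspace recovery problem. We therefore also check that small collections of planted samples look like null samples.

\section{Preliminaries}

\paragraph{Notation.}
Vector norms are Euclidean, $B_2^d$ is the unit ball, and $\|x\|_M^2=x^\top Mx$. In the upper bounds, $\tO$ hides only powers of $\log T$, where $T\ge2$. A \emph{dyadic interval} is a set $\{(i-1)L+1,\dots,iL\}\subseteq[T]$ with $L$ a power of two. Every interval is a disjoint union of dyadic intervals, at most two of each length.

\begin{definition}[Standard losses]
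Let $\K\subseteq B_2^d$ be nonempty, compact and convex. A differentiable loss $f$ is \emph{standard} if $e^{-f}$ is concave on $\K$ and $\|\nabla f\|\le1$ there. It is \emph{$\lambda$-strongly convex} if $f(x)-\frac\lambda2\|x\|^2$ is convex. We allow $\lambda\in[0,1]$ and write $\kappa=1/\lambda$ when $\lambda>0$.
\end{definition}

This is only a normalization. If $f$ is $\alpha$-exp-concave and $G$-Lipschitz on a domain of radius $D$, put $\gamma=\min\{\alpha,1/(GD)\}$. Then $\gamma f(x/(\gamma G))$ is standard, and a modulus $\lambda$ for $f$ corresponds to $\kappa=\gamma G^2/\lambda$. Our lower bounds all use the ridge losses
\begin{equation}\label{eq:ridge}
f(x)=\tfrac1{16}(\ip ax-\sigma)^2+\tfrac\lambda2\|x\|^2,
\qquad \|a\|\le1,\quad \sigma=\pm1,\quad \lambda\le\tfrac12 .
\end{equation}
On $B_2^d$, Cauchy--Schwarz gives $\nabla f\nabla f^\top\preceq(\frac12+\lambda)\nabla^2f$, so these losses are standard.

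\begin{definition}[Tracking regret]
For $1\le m,k\le T$, let $\Reg_T(\A;m,k)$ be the largest regret of $\A$ against a path in $\K$ with at most $m$ distinct points and at most $k$ switches.
\end{definition}

\paragraph{Computation.}
We work in real arithmetic, and call a learner efficient if its total time is polynomial in $d$ and $T$. Write $\tilde x=(x,1)$ and $\mathcal C=\{c\tilde x:c\ge0,\ x\in\K\}$. Our algorithm uses one gradient and one Euclidean projection onto $\mathcal C$ per round. This projection is a convex program, and it has a closed form when $\K$ is the unit ball.

The next proposition records the rates for unbounded time. It is proved in Appendix~\ref{app:info}.

\begin{proposition}\label{prop:info}
For standard losses, unbounded learners achieve regret $\tO(\sqrt{mT}+k)$, and $\tO(m\kappa+k)$ under strong convexity. If $d\ge T$ and $k\ge m-1$, every learner can be forced to have expected regret $\Omega(\sqrt{mT})$ in the first case. If also $\kappa\ge2$ and $\lfloor T/m\rfloor\ge\kappa^2$, the same holds with $\Omega(m\kappa)$ in the second case.
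\end{proposition}

\section{Upper Bounds}

A single deterministic efficient algorithm $\A$, given only $\K$ and $T$, satisfies both of the following theorems.

\begin{theorem}[Strongly convex losses]\label{thm:strong}
For every sequence of standard $1/\kappa$-strongly convex losses and all $m,k$,
\[
\Reg_T(\A;m,k)\le\tO\big(m\kappa+k\kappa^{2/3}\big).
\]
\end{theorem}

\begin{theorem}[Exp-concave losses]\label{thm:free}
For every sequence of standard losses and all $m,k$,
\[
\Reg_T(\A;m,k)\le\tO\Big(\sqrt{mT}+\min\big\{k^{3/5}T^{2/5},\ k^{2/3}(mT)^{1/3}\big\}\Big).
\]
\end{theorem}

Mixing $\A$ with a relearning algorithm by exponential weights costs only $\log2$, so the bound $\tO(kd)$ can be kept as well. We begin with a general mechanism for enforcing tests, then list our tests, and finally derive the theorems from them.

\paragraph{Playing against a vector.}
On round $t$ the algorithm forms a vector $\omega_t\in\R^{d+1}$, specified below. It writes $\omega_t=c_t\tilde x_t+\nu_t$, where $c_t\tilde x_t$ is the projection of $\omega_t$ onto $\mathcal C$, and it plays $x_t$. If $c_t=0$, any $x_t\in\K$ will do. After seeing $\nabla_t=\nabla f_t(x_t)$, it sets
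\[
\bar g_t=\tfrac12\big(-\nabla_t,\ \ip{\nabla_t}{x_t}\big),\qquad
g_t=\bar g_t-\frac{\max\{\ip{\bar g_t}{\nu_t},0\}}{\|\nu_t\|^2}\,\nu_t ,
\]
with $g_t=\bar g_t$ if $\nu_t=0$.

\begin{lemma}\label{lem:lift}
Let $f_t$ be standard and $\lambda$-strongly convex, with $\lambda\ge0$. Then $\|g_t\|\le1/\sqrt2$, $\ip{g_t}{\omega_t}\le0$, and every $u\in\K$ satisfies
\begin{equation}\label{eq:surrogate}
\Delta_t(u):=f_t(x_t)-f_t(u)+\tfrac\lambda4\|x_t-u\|^2
\ \le\ 2\ip{g_t}{\tilde u}-\tfrac13\ip{g_t}{\tilde u}^2\ \le\ 2.
\end{equation}
\end{lemma}

\begin{proof}
The vector $g_t$ is either $\bar g_t$ or an orthogonal projection of it, which gives the norm bound. Projection onto a convex cone gives $\ip{\nu_t}{c_t\tilde x_t}=0$ and $\ip{\nu_t}{\tilde u}\le0$ for all $u\in\K$. Since $\ip{\bar g_t}{\tilde x_t}=0$,
\[
\ip{g_t}{\omega_t}=\ip{\bar g_t}{\nu_t}-\max\{\ip{\bar g_t}{\nu_t},0\}\le0 .
\]
Put $\rho=\ip{\nabla_t}{x_t-u}$, so that $\rho=2\ip{\bar g_t}{\tilde u}\le2\ip{g_t}{\tilde u}\le2$. Concavity of $e^{-f_t}$ gives
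$f_t(x_t)-f_t(u)\le\log(1+\rho)\le\rho-\rho^2/6$.
Strong convexity bounds the same difference by $\rho-\frac\lambda2\|x_t-u\|^2$. Averaging the two bounds gives $\Delta_t(u)\le\rho-\rho^2/12$. The right side is increasing for $\rho\le6$, so we may replace $\rho$ by $2\ip{g_t}{\tilde u}$.
\end{proof}

\paragraph{Enforcing tests.}
A \emph{test} is a sequence of vectors $w_t\in\R^{d+1}$, each computed before round $t$. For every test and every rate $\eta=2^{-j}$ with $1\le j\le\log_2(32T^2)$, create a bettor with wealth $W_0=1$. Its bet is $p_t=\eta w_t$ if $\|\eta w_t\|\le1/2$, and $p_t=0$ otherwise. Set
\[
\omega_t=\sum_{\text{bettors}}W_{t-1}\,p_t,\qquad W_t=W_{t-1}\big(1+\ip{p_t}{g_t}\big).
\]
Let $\Lambda\ge1$ be a known upper bound on the logarithm of the number of bettors.

\begin{lemma}\label{lem:test}
Fix a test, a time $\tau$, and a number $b\in[1,8T^2]$. If $\|w_t\|\le b$ for all $t\le\tau$ and $\sum_{t\le\tau}\ip{w_t}{g_t}^2\le b^2$, then
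\[
\sum_{t\le\tau}\ip{w_t}{g_t}\le5\Lambda b .
\]
\end{lemma}

\begin{proof}
All wealths are positive, and their sum changes by $\ip{\omega_t}{g_t}\le0$ on round $t$. So every bettor has $\log W_\tau\le\Lambda$. Choose a rate $\eta\in[\frac1{4b},\frac1{2b}]$. That bettor bets $\eta w_t$ on every round up to $\tau$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, the sum is at most $\Lambda/\eta+\eta b^2\le5\Lambda b$.
\end{proof}

The lemma is deterministic, so $b$ may depend on the whole run and on the comparator.

\paragraph{The filter.}
For every power of two $s\le T$ and every dyadic interval $I$ of length $L\ge s$, put $\mu=L/s\ge1$. For $t\in I$, with sums running over $\tau\in I$ with $\tau\le t$, define
\begin{gather*}
B_t=\Id+\sum_\tau g_\tau g_\tau^\top,\qquad
P_t=\mu(\mu\Id+B_{t-1})^{-1},\qquad h_t=P_tg_t,\\
y_t=\sum_\tau h_\tau,\qquad z_t=\sum_\tau(g_\tau-h_\tau).
\end{gather*}
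Before the interval begins, $B=\Id$ and $y=z=0$. Write $B_I,y_I,z_I$ for the final values; the dependence on $s$ is suppressed. Thus $\sum_{t\in I}g_t=y_I+z_I$. The matrix $P_t$ is known before round $t$ and satisfies $0\preceq P_t\preceq\Id$.

\begin{lemma}\label{lem:filter}
The matrix $\sum_{t\in I}h_th_t^\top$ is at most $2\mu\Id$, and it is also at most $2B_I$.
\end{lemma}

\begin{proof}
Let $A_t=\mu\Id+B_t$. By the Sherman--Morrison formula,
\[
h_th_t^\top=\mu^2\big(1+g_t^\top A_{t-1}^{-1}g_t\big)\big(A_{t-1}^{-1}-A_t^{-1}\big)
\preceq2\mu^2\big(A_{t-1}^{-1}-A_t^{-1}\big).
\]
The sum telescopes to at most
$2\mu^2\big(\mu^{-1}\Id-(\mu\Id+B_I)^{-1}\big)=2\mu B_I(\mu\Id+B_I)^{-1}$,
which satisfies both bounds.
\end{proof}

\paragraph{The tests.}
Write $J<I$ if $J$ is an earlier dyadic interval of the same length as $I$. Define
\[
M_I=\frac1{121\Lambda^2L}\sum_{J<I}y_Jy_J^\top,\qquad
\Phi(M)=T+\operatorname{tr}(e^M-\Id),\qquad
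R_I=\frac{e^{M_I}-\Id}{\Phi(M_I)} .
\]
Then $R_I\succeq0$ and $\operatorname{tr}R_I\le1$. For each pair $(s,I)$ we use the following tests, all of which vanish outside $I$:
\begin{itemize}
\item[(T1)] $w_t=P_tz_{t-1}/\mu$;
\item[(T2)] $w_t=P_tRy_{t-1}$, for $R=\Id$ and for $R=R_I$;
\item[(T3)] $w_t=P_ty_J$, for each $J<I$;
\item[(T4)] $w_t=P_t\tilde x_\tau$, for each $\tau<\min I$.
\end{itemize}
This completes the description of $\A$. There are $O(T^2\log^2T)$ bettors, so $\A$ is efficient and we may take $\Lambda=O(\log T)$.

\begin{lemma}\label{lem:cert}
For every pair $(s,I)$, every $J<I$, every $\tau<\min I$ and every $u\in\K$:
\begin{itemize}
\item[(a)] $\|z_I\|_{B_I^{-1}}\le11\Lambda\sqrt s$;
\item[(b)] $\|y_I\|\le11\Lambda\sqrt L$ and $\|y_I\|_{R_I}\le11\Lambda\sqrt{2\mu}$;
\item[(c)] $\ip{y_I}{y_J}\le80\Lambda^2L/\sqrt s$;
\item[(d)] $\ip{y_I}{\tilde x_\tau}\le8\Lambda\big(\|\tilde u\|_{B_I}+\sqrt\mu\,\|u-x_\tau\|\big)$.
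\end{itemize}
\end{lemma}

\begin{proof}
We always have $\|y_t\|,\|z_t\|\le T$, so each value of $b$ used below lies in $[1,8T^2]$.

(a) Write $B=B_{t-1}$, so that $g_t-h_t=B(\mu\Id+B)^{-1}g_t$. With $w_t$ from (T1),
\[
\|z_t\|^2_{B_t^{-1}}\le\|z_t\|^2_{B^{-1}}
=\|z_{t-1}\|^2_{B^{-1}}+2\ip{w_t}{g_t}+g_t^\top B(\mu\Id+B)^{-2}g_t .
\]
Since $B(\mu\Id+B)^{-2}\preceq\Id/\mu$, the last terms sum over $I$ to at most $L/\mu=s$. Let $Z=\max\{1,\max_{t\in I}\|z_t\|_{B_t^{-1}}\}$. The same matrix inequality gives $\|w_t\|\le Z/\sqrt\mu$. So Lemma~\ref{lem:test} applies with $b=Z\sqrt s$ at every time in $I$. It yields $Z^2\le s+10\Lambda Z\sqrt s$, and hence $Z\le11\Lambda\sqrt s$.

(b) Let $q=L$ if $R=\Id$, and $q=2\mu$ if $R=R_I$. In both cases $R\preceq\Id$ and $\sum_{t\in I}\|h_t\|_R^2\le q$; the second case uses Lemma~\ref{lem:filter}. With $w_t$ from (T2),
\[
\|y_t\|_R^2=\|y_{t-1}\|_R^2+2\ip{w_t}{g_t}+\|h_t\|_R^2 .
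\]
Let $Y=\max\{1,\max_{t\in I}\|y_t\|_R\}$. Then $\|w_t\|\le Y$ and $|\ip{w_t}{g_t}|\le Y\|h_t\|_R$. Taking $b=Y\sqrt q$ gives $Y^2\le q+10\Lambda Y\sqrt q$, so $Y\le11\Lambda\sqrt q$.

(c) For (T3), $\ip{w_t}{g_t}=\ip{y_J}{h_t}$. By Lemma~\ref{lem:filter} we may take $b=\sqrt{2\mu}\max\{1,\|y_J\|\}$. Now apply (b) to $J$.

(d) For (T4), $\ip{w_t}{g_t}=\ip{\tilde u}{h_t}+\ip{\tilde x_\tau-\tilde u}{h_t}$. Apply the bound $2B_I$ of Lemma~\ref{lem:filter} to the first term and the bound $2\mu\Id$ to the second. Since $\|w_t\|\le\sqrt2$ and $\|\tilde u\|_{B_I}\ge1$, we may take $b=\sqrt2\big(\|\tilde u\|_{B_I}+\sqrt\mu\|u-x_\tau\|\big)$.
\end{proof}

These polynomially many inequalities control every union of intervals at once.

\begin{lemma}\label{lem:gram}
Fix $s$. Any family $\mathcal I$ of $n$ distinct dyadic intervals of length $L\ge s$ satisfies
\[
\Big\|\sum_{I\in\mathcal I}y_I\Big\|^2\le\tO\Big(nL+n\min\Big\{\frac{nL}{\sqrt s},\frac Ts\Big\}\Big).
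\]
\end{lemma}

\begin{proof}
Expanding the square and using Lemma~\ref{lem:cert}(b,c) gives the first bound.

For the second, let $X=y_Iy_I^\top/(121\Lambda^2L)$. By (b), $\operatorname{tr}X\le1$ and $\operatorname{tr}(R_IX)\le2/s$. In particular $e^X\preceq\Id+2X$. The Golden--Thompson inequality, $\operatorname{tr}e^{M+X}\le\operatorname{tr}(e^Me^X)$, and the bound $\Phi\ge T$ give
\[
\Phi(M_I+X)\le\Phi(M_I)+2\operatorname{tr}(e^{M_I}X)\le\Phi(M_I)\Big(1+\frac4s+\frac2T\Big).
\]
Iterate over all dyadic intervals of length $L$, of which there are at most $T/L$. The final matrix $M$ satisfies $\|M\|_{\rm op}\le\log\Phi(M)\le\log T+2+4T/(Ls)$. So the matrix whose columns are all the $y_I$ has squared operator norm $\tO(L+T/s)$. Apply that matrix to the indicator vector of $\mathcal I$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $u\in\K$, $\tau\in[T]$ and $1\le s\le T$. If $S\subseteq\{\tau+1,\dots,T\}$ is a union of at most $n$ disjoint intervals, then
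\[
\sum_{t\in S}\Delta_t(u)\le
\tO\left(ns+\|u-x_\tau\|\sqrt{|S|+n\min\Big\{\frac{|S|}{\sqrt s},\frac Ts\Big\}}\ \right).
\]
\end{lemma}

\begin{proof}
Round $s$ down to a power of two. Split $S$ into dyadic intervals, and let $\mathcal I_L$ be the family of those of length $L$. Its size $n_L$ satisfies $n_L\le2n$ and $n_LL\le|S|$. Since $\Delta_t(u)\le2$, the intervals shorter than $s$ contribute at most $4ns$.

Now let $I\in\mathcal I_L$ with $L\ge s$. Put $v=\tilde u-\tilde x_\tau$ and $E=\|\tilde u\|_{B_I}$. Lemma~\ref{lem:cert}(a,d) gives
\[
\sum_{t\in I}\ip{g_t}{\tilde u}
=\ip{z_I}{\tilde u}+\ip{y_I}{\tilde x_\tau}+\ip{y_I}{v}
\le19\Lambda\sqrt s\,E+8\Lambda\sqrt\mu\,\|v\|+\ip{y_I}{v}.
\]
Also $\sum_{t\in I}\ip{g_t}{\tilde u}^2\ge E^2-2$. Substituting both into \eqref{eq:surrogate},
\[
\sum_{t\in I}\Delta_t(u)\le
\Big(38\Lambda\sqrt s\,E-\tfrac13E^2+\tfrac23\Big)+16\Lambda\sqrt\mu\,\|v\|+2\ip{y_I}{v}.
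\]
The bracket is at most $O(\Lambda^2s)$, whatever the value of $E$. Sum over $I\in\mathcal I_L$. The middle terms are within the claimed bound because $n_L\sqrt\mu\le\sqrt{2n|S|/s}$. The last terms total at most $2\|v\|\,\|\sum_{I\in\mathcal I_L}y_I\|$, which Lemma~\ref{lem:gram} bounds. Finally, sum over the $O(\log T)$ lengths.
\end{proof}

For the two remaining proofs, fix a comparator path. For each of its points $u$, let $S_u$ be the set of rounds spent at $u$, and let $n_u$ be the number of segments in $S_u$. Then $\sum_u|S_u|=T$ and $\sum_un_u\le k+1\le2k$.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Round $1$ costs at most $2$. Apply Lemma~\ref{lem:main} to each $S_u\setminus\{1\}$, with $\tau=1$ and $\lambda=0$. Summing over $u$ with Cauchy--Schwarz bounds the regret by
\[
\tO\Big(ks+\sqrt{mT}+\min\big\{\sqrt{kT}\,s^{-1/4},\ \sqrt{mkT/s}\big\}\Big).
\]
Take $s=(T/k)^{2/5}$ for the first alternative and $s=(mT/k)^{1/3}$ for the second.
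\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $s=\kappa^{2/3}$. The regret is at most $2T$, so we may assume $s\le T$.

Fix $u$. Set $\tau_0=1$ and $\rho_j=\|x_{\tau_j}-u\|$. If $\rho_j>1/T$, let $\tau_{j+1}$ be the first later round with $\|x_t-u\|<\rho_j/2$. If $\rho_j\le1/T$ or no such round exists, put $\tau_{j+1}=T+1$ and stop. There are $O(\log T)$ rounds $\tau_j$, and each costs at most $2$.

Let $S$ consist of the rounds of $S_u$ strictly between $\tau_j$ and $\tau_{j+1}$. If $\rho_j\le1/T$, Lemma~\ref{lem:main} with $\tau=\tau_j$ bounds the regret on $S$ by $\tO(n_us)$. Otherwise $\|x_t-u\|\ge\rho_j/2$ throughout $S$, and the same lemma gives
\begin{align*}
\sum_{t\in S}\big(f_t(x_t)-f_t(u)\big)
&\le\tO\Big(n_us+\rho_j\sqrt{|S|}\sqrt{1+n_u/\sqrt s}\Big)-\frac{\rho_j^2|S|}{16\kappa}\\
&\le\tO\big(n_us+\kappa+n_u\kappa/\sqrt s\big)=\tO\big(\kappa+n_u\kappa^{2/3}\big).
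\end{align*}
The second line maximizes over the value of $\rho_j\sqrt{|S|}$. Now sum over $j$ and $u$.
\end{proof}

\section{Computational Hardness in the Dimension-Free Regime}

Recall the HPC conjecture (Luo and Zhang, 2020). It says that, for a fixed order and a fixed $\beta<1/2$, no polynomial-time test detects with vanishing error a clique of size $\lfloor N^\beta\rfloor$ planted in a uniformly random hypergraph on $N$ vertices. In this section the learner may be randomized and may know all the parameters.

\begin{theorem}[Lower bound under HPC]\label{thm:hpc}
Assume HPC for every fixed order at least $4$. For all constants $C$ and $c<1/2$, no efficient learner guarantees $\E[\Reg_T(\A;2,k)]\le\tO(\kappa^C+k\kappa^c)$ for standard $1/\kappa$-strongly convex losses.
\end{theorem}

The proof is in Appendix~\ref{app:hpc}. To reach the exponent $2/3$, we use a problem in which the curvature is hidden as well as the comparator.

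Fix $\varepsilon\in(0,1)$ and an integer $\theta\ge3$, and let $r=\lceil d^{1-\varepsilon}\rceil$ and $K=d^\theta$. The input consists of $K^2$ batches, each holding $r$ samples $(a,Y)\in\R^d\times\{\pm1\}$. The labels $Y$ are always independent fair signs. In an \emph{inactive} batch the covariates are independent $N(0,\Id)$ vectors. In a batch that is \emph{active for a unit vector $u$}, each covariate is
\[
a=(\Id-uu^\top)\zeta+d^{-1/4}(Y+\xi)\,u ,
\]
with fresh $\zeta\sim N(0,\Id)$ and $\xi\sim N(0,1)$. Under the null model, every batch is inactive. Under the planted model, one $u$ is drawn uniformly from the sphere, and each batch is independently active for $u$ with probability $1/K$.

\begin{conjecture}[PBR]\label{conj:pbr}
For all fixed $\varepsilon$ and $\theta$, no randomized polynomial-time test distinguishes these two models with advantage bounded away from zero as $d\to\infty$.
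\end{conjecture}

\begin{theorem}[Matching lower bounds under PBR]\label{thm:pbr}
Assume Conjecture~\ref{conj:pbr}, and let $C,c\ge0$ be constants.
\begin{itemize}
\item[(i)] If $c<2/3$, no efficient learner guarantees $\E[\Reg_T(\A;2,k)]\le\tO(\kappa^C+k\kappa^c)$ for standard $1/\kappa$-strongly convex losses.
\item[(ii)] If $c<2/5$, no efficient learner guarantees $\E[\Reg_T(\A;m,k)]\le\tO(\sqrt{mT}+k^{1-c}T^c)$ for standard losses and all $m,k,T,d$.
\end{itemize}
\end{theorem}

The natural attack on PBR guesses about $d/r\approx d^\varepsilon$ active batches and solves for $u$. The next proposition, proved in Appendix~\ref{app:evidence}, finds obstructions at the same scale. Here $\E_0$ and $\E_1$ refer to the null and planted models.

\begin{proposition}\label{prop:evidence}
Let $d$ be sufficiently large.
\begin{itemize}
\item[(a)] Let $F$ be a polynomial of degree $D\le d/(5r)$ in the covariates, with coefficients depending arbitrarily on the labels. Then $(\E_1F-\E_0F)^2\le(e^{10rD/d}-1)\operatorname{Var}_0F$.
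\item[(b)] The joint law of $n\le d/2$ samples, all active for the same random $u$, is within total variation distance $O(\sqrt{n/d})$ of the null law.
\end{itemize}
\end{proposition}

\paragraph{Reduction construction.}
Let $\ell$ be the least odd integer with $\ell\ge d^{3/2}$. Process the batches in order. For each sample $(a,Y)$, draw $\ell$ uniform signs conditioned on their majority being $Y$. Each such sign $\sigma$ has $\E[\sigma\mid Y]=\beta Y$, where $\beta\ell$ is the expected absolute value of a sum of $\ell$ fair signs. Khintchine's inequality gives $1/(2\ell)\le\beta^2\le1/\ell$.

For each of these signs, present the loss \eqref{eq:ridge} on $B_2^d$ with $\lambda=\beta^2/32$ and covariate $a/(2\sqrt d)$. On the exponentially unlikely event $\|a\|>2\sqrt d$, use the covariate $0$ instead. Thus
\[
\kappa=\Theta(d^{3/2}),\qquad T=K^2r\ell .
\]

\paragraph{Comparator and gain.}
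The comparator plays $v=\beta d^{3/4}u\in B_2^d$ on batches that are active for $u$, and plays the origin on inactive batches. Let $G_i$ be the sum of $f_t(0)-f_t(x_t)$ over the rounds of batch $i$. In the next two lemmas we condition on the hidden vectors and on which batches are active for them.

\begin{lemma}\label{lem:signal}
For large $d$, the comparator's expected gain over the origin on an active batch is at least $r/200$.
\end{lemma}

\begin{proof}
Without truncation, the comparator predicts $b=\beta(Y+\xi)/2$, so $\E[\sigma b]=\E[b^2]=\beta^2/2$. Its expected gain per round is
\[
\tfrac1{16}\E[2\sigma b-b^2]-\tfrac\lambda2\|v\|^2\ge\frac{\beta^2}{32}-\frac{\beta^2}{64}\ge\frac1{128\ell}.
\]
A batch has $r\ell$ rounds, and truncation changes the total by $o(1)$.
\end{proof}

\begin{lemma}\label{lem:gain}
Every learner has $\E e^{G_i}\le1$ if batch $i$ is inactive, and $\E e^{G_i}\le2^r$ if it is active.
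\end{lemma}

\begin{proof}
Condition also on the covariates, the earlier batches and the learner's coins. A prediction $b$ gains at most $(2\sigma b-b^2)/16$, and a fresh fair sign satisfies
\begin{equation}\label{eq:mgf}
\E e^{(2\sigma b-b^2)/16}=\cosh(b/8)\,e^{-b^2/16}\le1 .
\end{equation}
Hence $\E e^{G_i}\le1$ when the signs of the batch are independent and fair. This is their law in an inactive batch, because the labels there are fair and independent of the covariates. In an active batch, given the labels, the signs have that law conditioned on an event of probability $2^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pbr}]
Suppose that such a learner exists. Let $\mathcal S$ be the set of presented batches that are active for the vector hidden in the input. We first show, in both cases, that
\begin{equation}\label{eq:goal}
\E_1\sum_{i\in\mathcal S}G_i\ge2\gamma Kr,\qquad\gamma=1/3200 .
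\end{equation}
By Lemma~\ref{lem:gain} and Jensen's inequality, inactive batches have nonpositive expected gain.

For (i), choose $\varepsilon<1-3c/2$ and $\theta\ge\max\{3,2C\}$, and set $k=4K$. Except with exponentially small probability, at most $2K$ batches are active, so the comparator is admissible. Its expected gain is at least $Kr/200$. The assumed regret is $\tO(d^{3C/2}+Kd^{3c/2})=o(Kr)$, and \eqref{eq:goal} follows.

For (ii), choose $\varepsilon<1-5c/2$ and $\theta=3$. Before running the reduction, draw $K$ further independent uniform unit vectors. Independently replace each batch, with probability $1/2$, by a fresh batch that is active for a uniformly chosen one of them. Under the planted model, each batch is now active for each of $K+1$ exchangeable vectors with probability $1/(2K)$. The comparator is admissible for $m=K+2$ and $k=K^2$, and its expected gain is at least $K^2r/400$. The assumed regret is
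\[
\tO\big(K^2\sqrt{r\ell/K}+K^2(r\ell)^c\big)=o(K^2r).
\]
So the learner's expected gain on active batches is at least $K^2r/800$. By symmetry, $\mathcal S$ receives a $1/(K+1)$ share of it, which gives \eqref{eq:goal}.

The test reports ``planted'' if some unreplaced batch has $G_i\ge\gamma r$. Under the null model these batches are inactive, so this happens with probability at most $K^2e^{-\gamma r}=o(1)$.

Let $\pi$ be the probability of the same event under the planted model. Lemma~\ref{lem:gain} gives $\Pr(G_i>r+x\mid\mathcal S)\le e^{-x}$, so $\max\{G_i,0\}$ has conditional second moment at most $9r^2$. Also $\E|\mathcal S|^2\le2K^2$, because $|\mathcal S|$ is binomial with mean at most $K$. When the test does not fire, $\sum_{i\in\mathcal S}G_i\le\gamma r|\mathcal S|$. Cauchy--Schwarz and \eqref{eq:goal} therefore give
\[
2\gamma Kr\le\gamma Kr+\sqrt{18\pi}\,Kr .
\]
Thus $\pi\ge\gamma^2/18$, contradicting Conjecture~\ref{conj:pbr}.
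\end{proof}

\section{Conclusion and Future Work}

Efficient learners can exploit recurrence against adversarial losses in any dimension. For strongly convex exp-concave losses, a switch costs at most $\tO(\kappa^{2/3})$. The best possible exponent lies between $1/2$ and $2/3$ under HPC, and it equals $2/3$ under PBR.

Two questions remain. The first is whether the exponent $2/3$ can be obtained from HPC or another established assumption. The second concerns constant $m$ without strong convexity. There, regret $\tO(\sqrt T)$ is now attainable for up to $T^{1/4}$ switches, and we do not know how far this range extends.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

J. Abernethy, P. Bartlett, E. Hazan (2011). Blackwell approachability and no-regret learning are equivalent. \emph{COLT}.

D. Adil, J. B{\l}asiok, H. Chen, D. N. Sridharan (2026). On efficient robust regression with subquadratic samples. arXiv:2605.18042.

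A. Assos, A. Brahmbhatt, E. Hazan (2026). Tracking a small set of experts in online convex optimization. arXiv:2610.20416.

O. Bousquet, M. Warmuth (2002). Tracking a small set of experts by mixing past posteriors. \emph{JMLR}.

N. Cesa-Bianchi, Y. Mansour, G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}.

A. Cutkosky, F. Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}.

I. Diakonikolas, D. Kane (2016). A new approach for testing properties of discrete distributions. \emph{FOCS}.

I. Diakonikolas, W. Kong, A. Stewart (2019). Efficient algorithms and lower bounds for robust linear regression. \emph{SODA}.

E. Hazan, A. Agarwal, S. Kale (2007). Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}.

E. Hazan, C. Seshadhri (2009). Efficient learning algorithms for changing environments. \emph{ICML}.

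M. Herbster, S. Pasteris, L. Tse (2020). Online multitask learning with long-term memory. \emph{NeurIPS}.

H. Jia, A. Vijayaraghavan (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh (2020). Meta-learning for mixed linear regression. \emph{ICML}.

D. Kunisky, A. Wein, A. Bandeira (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford (2016). Efficient second order online learning by sketching. \emph{NeurIPS}.

Y. Luo, A. Zhang (2020). Open problem: average-case hardness of hypergraphic planted clique detection. \emph{COLT}.

S. Mao (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

S. Pasteris, C. Hicks, V. Mavroudis, M. Herbster (2024). Online convex optimisation: the optimal switching regret for all segmentations simultaneously. \emph{NeurIPS}.

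K. Tsuda, G. R\"atsch, M. Warmuth (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}.

V. Vovk, A. Takemura, G. Shafer (2005). Defensive forecasting. \emph{AISTATS}.

M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}.
\par}

\appendix

\section{Remaining Proofs on Hardness}

\subsection{Proof of Theorem~\ref{thm:hpc}}\label{app:hpc}

We use two results of Assos et al.\ (2026), in their notation.

The first is their construction (Appendix A.4 and Lemma A.1). Fix an integer $\theta\ge1$ and $c'\in(0,1/2)$. An HPC instance with suitable fixed parameters is mapped in polynomial time to $T=\operatorname{poly}(d)$ losses $f_t(x)=\frac18(x_{\ell_t}-Y_t)^2$ on $B_2^d$, with deterministic coordinates $\ell_t$. Under the null model the $Y_t$ are independent fair signs. Under the planted model, with probability $1-o(1)$, a path with two points and $O(d^\theta)$ switches gains at least
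\[
S_N=\Theta\big(q^{p+3s+2h}/N^{s+h}\big)\ge d^{\theta+c'}
\]
over the origin. This path is nonzero on $O(q^p)$ blocks of $O(dN^h)$ rounds each, where its squared norm is $O(q^{2h+3s}/N^{2h+s})$.

The second is their Lemma 5.6. Suppose that a polynomial-time reduction produces losses in $[0,1/2]$, and that the learner's total gain $G$ satisfies $\E e^G\le1$ under the null model. Suppose also that, with probability $1-o(1)$ under the planted model, a comparator gains at least a known amount $S\to\infty$. Then expected regret at most $S/4$ against that comparator yields a polynomial-time test with vanishing error.

Take $\theta\ge C$ and $c'>c$. Multiplying the three estimates for the path gives $\sum_t\|u_t\|^2=O(dS_N)$. Replace $f_t$ by $\frac12f_t(x)+\frac\lambda2\|x\|^2$, which has the form \eqref{eq:ridge}, with $\lambda$ a sufficiently small constant multiple of $1/d$. The path still gains at least $S=S_N/4$, and $\kappa=\Theta(d)$. The new losses lie in $[0,1/2]$, and the null condition follows from \eqref{eq:mgf}. The assumed regret is $\tO(d^C+d^{\theta+c})=o(S)$, which contradicts HPC. \qed

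\subsection{Proof of Proposition~\ref{prop:evidence}}\label{app:evidence}

(a) Let $H_j$ and $H_\alpha$ be the orthonormal Hermite polynomials in one and in several variables. The labels have the same law in both models. By Cauchy--Schwarz, applied to $F-\E_0F$, it suffices to show that for every choice of labels,
\[
\Sigma:=\sum_{|\alpha|\le D}\E_1[H_\alpha\mid\text{labels}]^2\le e^{10rD/d}.
\]

Put $c_j=\E[H_j(d^{-1/4}(Y+\xi))\mid Y]^2$, which by symmetry does not depend on $Y$. Then $c_0=1$ and $c_1=d^{-1/2}$. Cram\'er's inequality $|H_j(x)|\le1.09\,e^{x^2/4}$ gives $c_j\le2$ for all $j$ when $d$ is large. Let $\phi(x)=\sum_jc_jx^j$.

For one sample that is active for $u$, the vector of degree-$j$ Hermite moments is $\pm\sqrt{c_j}$ times the coefficient vector of $H_j(\ip au)$. The sign depends only on $Y$ and $j$. The vectors for $u$ and $u'$ therefore have inner product $c_j\ip u{u'}^j$.

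Expand each square in $\Sigma$ using two independent copies of the hidden vector and of the active set. A batch contributes in positive degree only if it is active in both copies. Hence
\[
\Sigma=\sum_{j\le D}\Psi_j\,\E\ip u{u'}^j,\qquad
\Psi(x)=\sum_j\Psi_jx^j=\Big(1+\frac{\phi(x)^r-1}{K^2}\Big)^{K^2}.
\]
All $\Psi_j$ are nonnegative, and $\E\ip u{u'}^j\le(D/d)^{j/2}$ for $j\le D$. So $\Sigma\le\Psi(x)$ at $x=\sqrt{D/d}\le1/2$. At this point $\phi(x)-1\le x/\sqrt d+4x^2\le5D/d$. Since $5rD\le d$, we get $\phi(x)^r-1\le10rD/d$, as required.

(b) Given the labels, the $n\times d$ matrix of covariates is invariant under rotations of $\R^d$ in both models. It therefore suffices to compare Gram matrices. Let $W_\nu$ be an $n\times n$ Wishart matrix with $\nu$ degrees of freedom. The null Gram matrix is $W_d$. The planted one is $W_{d-1}+zz^\top$, where $z$ is independent of $W_{d-1}$ and $\E\|z\|^2=2n/\sqrt d$.

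Condition on $z$ and rotate it onto the first axis. Adding $zz^\top$ then shifts one diagonal entry by $\|z\|^2$. Given the other entries, that entry is a constant plus a $\chi^2_{d-n}$ variable, whose density is unimodal and $O(d^{-1/2})$. So $W_{d-1}+zz^\top$ is within total variation distance $O(n/d)$ of $W_{d-1}$.

The density of $W_d$ with respect to $W_{d-1}$ is proportional to the square root of the determinant. Moreover, $\det W_{d-1}$ is a product of independent $\chi^2_\nu$ variables with $d-n\le\nu\le d-1$. Since $\operatorname{Var}\chi_\nu\le1$, the second moment of this density is
\[
\prod_\nu\frac{\E\chi_\nu^2}{(\E\chi_\nu)^2}\le\prod_\nu\frac\nu{\nu-1}=1+O(n/d).
\]
These two laws are therefore within distance $O(\sqrt{n/d})$. \qed

\section{Proof of Proposition~\ref{prop:info}}\label{app:info}

There are at most $(mT)^{k+1}$ ways to assign the rounds to $m$ labels with at most $k$ changes of label. For each assignment, run one copy of online gradient descent per label. The correct assignment has regret $O(\sqrt{mT})$, or $O(m\kappa\log T)$ under strong convexity. By exp-concavity, mixing the assignments with exponential weights adds at most $(k+1)\log(mT)$.

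For the lower bounds, use \eqref{eq:ridge} with covariate $e_t$ and an independent fair sign $\sigma_t$ on round $t$. No learner has positive expected gain over the origin. Split the horizon into $m$ nearly equal blocks. On a block of length $L$, the point $\delta\sum_t\sigma_te_t$, with the sum taken over that block, is feasible for $\delta\le L^{-1/2}$. It gains at least $L\delta/16-\lambda L^2\delta^2/2$. For $\lambda=0$, the choice $\delta=L^{-1/2}$ gains at least $\sqrt L/16$ per block. For $L\ge\kappa^2$, the choice $\delta=\kappa/(16L)$ gains at least $\kappa/512$ per block. \qed

\end{document}
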